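\documentclass[journal]{IEEEtran}

\usepackage{bbm, mathtools, amssymb, amsthm, cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}[1]{\,\textrm{d}#1}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Coding vs.\ Replication for Straggler Mitigation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed job can be protected against slow tasks by adding replicas or erasure coded tasks. Akta\c{s} and Soljanin compared the two when equally many tasks are launched at time zero and execution times are i.i.d.\ shifted-exponential or Pareto. They found that MDS coding is at least as good as replication in both expected latency and expected cost. Their proof compares closed form expressions made of Gamma and Beta functions. This paper gives a proof that evaluates neither metric. We answer two questions:
1) Why does the scheme that finishes earlier also cost no more?
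2) Which property of the distribution is responsible?
A one-line integral, familiar from auction theory and survival analysis, writes the expected cost as a constant plus the expected sum of the reciprocal hazard rate over the tasks that complete. Under coding these are the fastest tasks, and for both distributions the reciprocal hazard rate is nondecreasing.
\end{abstract}

\section{Introduction}
A \emph{job} that is split into $k$ parallel \emph{tasks} has to wait for the slowest of them. Redundancy shortens this wait, and it comes in two common forms:
i) \emph{Replication}, where each task gets $c$ extra copies and one copy of each task must finish,
ii) \emph{MDS coding}, where parity tasks are added and any $k$ tasks suffice.
The schemes are judged by their \emph{latency}, the time until the job is done, and their \emph{cost}, the total time that servers spend on it.

The central comparison in the study of Akta\c{s} and Soljanin \cite[Thm.~6]{AktasS19}, observed earlier in \cite{AktasPS17}, is that $kc$ coded tasks do better in both metrics than $c$ replicas per task. This is the theorem that we reprove. For Pareto execution times, the argument in \cite{AktasS19} starts from closed forms for the four expectations. It treats latency by expanding a ratio of Gamma functions with the Weierstrass product and arguing monotonicity in $c$. It treats cost by a separate inequality among four Beta functions.

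The latency half has a folklore explanation: any set of finished tasks that suffices for replication also suffices for an MDS code. This is used for download times in \cite[Thm.~25]{JinanBSP20}, and related latency comparisons appear in \cite{LeeLPPR18, DuffyS19}. The difficulty lies in the cost. Replication releases servers each time a task finishes, while coding keeps every unfinished task running until the end, so on a given run coding can be the more expensive scheme.

The hazard rate is known to govern questions of this kind. Joshi, Soljanin and Wornell \cite[Lemma~2]{JoshiSW17} showed that the cost of replicating one task is monotone in the number of copies when the tail is log-convex or log-concave on $[0,\infty)$. In life testing, cost is called \emph{total time on test}, and Barlow and Proschan \cite{BarlowP66} studied it under monotone hazard rates. There, coding corresponds to Type-II censoring and replication to a progressive censoring scheme. Such schemes are compared by Mi \cite{Mi08} and Burkschat \cite{Burkschat08}. We have not checked the precise statements in these two papers, and we claim no priority for extending the comparison to monotone hazard rates. The customary tool in that area represents the successive failure times through independent exponential spacings. The proof given here needs no information on the distribution of the ordered times or of their spacings.

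The closest argument that we know comes from auction theory. Building on Myerson \cite{Myerson81}, Hartline and Roughgarden \cite[Lemma~2.6, Cor.~2.12]{HartlineR08} express a bidder's expected utility through the reciprocal hazard rate, and then optimize separately for each outcome. Our cost argument is the counterpart of theirs, with the work saved by canceling a task in the role of utility. The underlying identity is also a special case of the compensator formula of survival analysis \cite{Aalen78}. Our contribution is the observation that this identity reduces the cost half of \cite[Thm.~6]{AktasS19} to the same elementary fact as the latency half. We prove the identity directly, so no cited result is used in the proofs.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:main} states the comparison and the closed forms, and discusses them. Sec.~\ref{sec:conc} concludes, and the Appendix contains the complete proofs.

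\vspace{0.5em}
\noindent
\textbf{Summary of observations.}
Both schemes let exactly $k$ tasks complete, and under coding these are the $k$ fastest. Apart from a constant, the whole expected cost can be charged to the completed tasks, including the work lost on canceled ones. The charge is constant for shifted-exponential execution times, so the costs tie. It is proportional to the completion time for Pareto execution times, so it favors coding.

\section{System Model}
\label{sec:model}
We use the zero-delay model of \cite{AktasS19}. A job of $k$ tasks is expanded into $n$ tasks, all launched at time zero. Their execution times $X_1, \dots, X_n$ are i.i.d.\ copies of a random variable $X$. We assume that $X$ has a density $f$ that is positive on $(s, \infty)$ and zero elsewhere, for some $s \geq 0$. Ties have probability zero and are ignored.

With \emph{coding}, the job ends when $k$ tasks have completed, and the other $n-k$ are canceled at that moment. With \emph{replication}, the $n = (c+1)k$ tasks form $k$ groups of $c+1$ copies. The first copy to complete in a group cancels the rest of that group, and the job ends when every group is done.

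The latency $T$ is the time at which the job ends. The \emph{lifetime} of a task is the time at which it completes or is canceled, and the cost $C$ is the sum of the $n$ lifetimes.\footnote{This is the cost with task cancellation that is computed in \cite[Thm.~5]{AktasS19} and compared in \cite[Thm.~6]{AktasS19}. Without cancellation, both schemes cost $X_1 + \dots + X_n$.} We write $T_n, C_n$ for coding and $T_c, C_c$ for replication.

\subsection{Notation and Tools for Analysis}
The $j$th smallest of $X_1, \dots, X_n$ is denoted by $X_{n:j}$. Expectations of nonnegative variables are allowed to be infinite. For $x > s$, the reciprocal hazard rate is
\[ w(x) = \Pr\{X > x\}/f(x). \]
The two distributions considered in \cite{AktasS19} have $s, \mu, \alpha > 0$ and
\begin{align*}
  \mathrm{SExp}(s, \mu):&\quad \Pr\{X > x\} = e^{-\mu(x-s)}, & w(x) &= 1/\mu, \\
  \mathrm{Pareto}(s, \alpha):&\quad \Pr\{X > x\} = (s/x)^{\alpha}, & w(x) &= x/\alpha.
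\end{align*}
The only tools we need are independence and the formula $\E[Z] = \int_0^\infty \Pr\{Z > x\} \dx{x}$ for $Z \geq 0$.

\section{Coding vs.\ Replication}
\label{sec:main}
The two schemes coincide when $k = 1$ or $c = 0$. The following theorem covers all other cases.

\begin{theorem}
\label{thm:main}
In the model of Sec.~\ref{sec:model}, let $k \geq 2$, $c \geq 1$ and $n = (c+1)k$. Then $\E[T_n] \leq \E[T_c]$. If $w$ is nondecreasing then $\E[C_n] \leq \E[C_c]$, and if $w$ is nonincreasing then $\E[C_n] \geq \E[C_c]$.

For $X \sim \mathrm{SExp}(s, \mu)$,
\[ \E[T_n] < \E[T_c], \qquad \E[C_n] = \E[C_c] = ns + k/\mu. \]
For $X \sim \mathrm{Pareto}(s, \alpha)$ with $\alpha > 1/(kc+1)$,
\[ \E[T_n] < \E[T_c], \qquad \E[C_n] < \E[C_c], \]
while for $\alpha \leq 1/(kc+1)$ all four expectations are infinite.
\end{theorem}

Thm.~\ref{thm:main} contains \cite[Thm.~6]{AktasS19} and says exactly when its inequalities are strict. For the shifted-exponential cost, the word ``lower'' in that statement has to be read as ``no higher'', as the expressions in \cite[Thm.~5]{AktasS19} also show.

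The cost inequality does not hold run by run. Take $k = 2$ and $c = 1$, with execution times $\{2, 5\}$ in one group and $\{3, 4\}$ in the other. Replication costs $2+2+3+3 = 10$, whereas coding costs $2+3+3+3 = 11$. The proof therefore replaces $C$ with another variable that has the same mean,
\[ ns + \sum_{i \text{ completes}} w(X_i), \]
and for monotone $w$ this variable can be compared run by run.

Some condition on the distribution is necessary. The tail $e^{-(x-s)^2}$ has the strictly decreasing $w(x) = 1/(2(x-s))$, and the same proof then shows that replication is strictly cheaper.

The closed forms of \cite[Thm.~5]{AktasS19} play no part in the proof of Thm.~\ref{thm:main}. They follow from the same identity, and we record them with the Gamma ratios written as products.

\begin{theorem}
\label{thm:forms}
Consider coding with any $n \geq k \geq 1$ and replication with any $c \geq 0$. For $X \sim \mathrm{SExp}(s, \mu)$,
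\[ \E[T_n] = s + \frac{1}{\mu}\sum_{i=n-k+1}^{n} \frac{1}{i}, \qquad \E[C_n] = ns + \frac{k}{\mu}. \]
For $X \sim \mathrm{Pareto}(s, \alpha)$ with $\alpha > 1$,
\begin{align*}
  \E[T_n] &= s\prod_{i=n-k+1}^{n} \frac{i}{i - 1/\alpha}, \\
  \E[C_n] &= \frac{\alpha n s - (n-k)\E[T_n]}{\alpha - 1}.
\end{align*}
Setting $n = k$ and multiplying $\mu$ or $\alpha$ by $c+1$ turns these expressions into $\E[T_c]$ and $\E[C_c]/(c+1)$.
\end{theorem}

\section{Conclusions}
\label{sec:conc}
For i.i.d.\ tasks launched together, the comparison of coding with replication rests on two facts:
i) Coding completes the $k$ fastest tasks.
ii) In expectation, a completion at time $x$ accounts for $w(x)$ units of cost.
The first fact orders the latencies, and the two together order the expected costs whenever $w$ is monotone.

The argument relies on all tasks having the same age at all times. It does not address the results of \cite{AktasS19} on delayed redundancy, straggler relaunch, or tails that change with the load.

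\begin{thebibliography}{12}

\bibitem{AktasS19}
M.~F. Akta\c{s} and E.~Soljanin, ``Straggler mitigation at scale,'' arXiv:1906.10664, 2019.

\bibitem{AktasPS17}
M.~F. Akta\c{s}, P.~Peng, and E.~Soljanin, ``Effective straggler mitigation: Which clones should attack and when?'' \emph{ACM SIGMETRICS Performance Evaluation Review}, vol.~45, no.~2, pp. 12--14, 2017.

\bibitem{JinanBSP20}
R.~Jinan, A.~Badita, P.~Sarvepalli, and P.~Parag, ``Latency optimal storage and scheduling of replicated fragments for memory-constrained servers,'' arXiv:2010.01589, 2020.

\bibitem{LeeLPPR18}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~3, pp. 1514--1529, 2018.

\bibitem{DuffyS19}
K.~R. Duffy and S.~Shneer, ``MDS coding is better than replication for job completion times,'' arXiv:1907.11052, 2019.

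\bibitem{JoshiSW17}
G.~Joshi, E.~Soljanin, and G.~Wornell, ``Efficient redundancy techniques for latency reduction in cloud systems,'' arXiv:1508.03599, 2015.

\bibitem{BarlowP66}
R.~E. Barlow and F.~Proschan, ``Exponential life test procedures when the distribution has monotone failure rate,'' Boeing Scientific Research Laboratories, Document D1-82-0415 (revised), 1966.

\bibitem{Mi08}
J.~Mi, ``Order statistics and test duration,'' \emph{Journal of Statistical Planning and Inference}, vol. 138, no.~4, pp. 834--844, 2008.

\bibitem{Burkschat08}
M.~Burkschat, ``On optimality of extremal schemes in progressive type II censoring,'' \emph{Journal of Statistical Planning and Inference}, vol. 138, 2008.

\bibitem{Myerson81}
R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1, pp. 58--73, 1981.

\bibitem{HartlineR08}
J.~D. Hartline and T.~Roughgarden, ``Optimal mechanism design and money burning,'' arXiv:0804.2097, 2008.

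\bibitem{Aalen78}
O.~Aalen, ``Nonparametric inference for a family of counting processes,'' \emph{The Annals of Statistics}, vol.~6, no.~4, pp. 701--726, 1978.

\end{thebibliography}

\section{Appendix}
Both theorems come from one identity.

\begin{lemma}
\label{lm:cost}
In the model of Sec.~\ref{sec:model}, with either coding or replication,
\begin{equation}
  \E[C] = ns + \E\Bigl[\sum_{i \textnormal{ completes}} w(X_i)\Bigr].
\label{eq:cost}
\end{equation}
\end{lemma}
\begin{proof}
For a fixed deadline $d \in [s, \infty]$, the relation $\Pr\{X > x\} = w(x)f(x)$ gives
\begin{equation}
\begin{split}
  \E[\min\{X, d\}] &= s + \int_s^d \Pr\{X > x\} \dx{x} \\
  &= s + \E[w(X)\mathbbm{1}(X < d)].
\end{split}
\label{eq:deadline}
\end{equation}
Task $i$ faces a deadline $D_i$ set by the other tasks. With coding, $D_i$ is the $k$th smallest of the other $n-1$ execution times. With replication, it is the smallest of the other $c$ execution times in its group. (If there is no redundancy, $D_i = \infty$.) In both cases, task $i$ completes exactly when $X_i < D_i$, and its lifetime is $\min\{X_i, D_i\}$. Since $D_i \geq s$ is independent of $X_i$, we may condition on $D_i$ and apply \eqref{eq:deadline}. Averaging over $D_i$ and summing over $i$ gives \eqref{eq:cost}.
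\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Here we compare the schemes at the same number of tasks.
\begin{proof}
Run both schemes on the same $X_1, \dots, X_n$. With coding, the completions occur at $X_{n:1} < \dots < X_{n:k}$. With replication, they occur at the $k$ group minima, which we sort as $Y_1 < \dots < Y_k$. At least $j$ of the $X_i$ are at most $Y_j$, so
\begin{equation}
  X_{n:j} \leq Y_j, \qquad j = 1, \dots, k.
\label{eq:order}
\end{equation}

\noindent
\textbf{Latency.}
By \eqref{eq:order}, $T_n = X_{n:k} \leq Y_k = T_c$.

\vspace{0.2em}
\noindent
\textbf{Cost.}
If $w$ is nondecreasing, then \eqref{eq:cost} and \eqref{eq:order} give
\begin{align*}
  \E[C_n] &= ns + \sum_{j=1}^k \E[w(X_{n:j})] \\
  &\leq ns + \sum_{j=1}^k \E[w(Y_j)] = \E[C_c].
\end{align*}
If $w$ is nonincreasing, the inequality is reversed. If $w = 1/\mu$, both sides equal $ns + k/\mu$.

\vspace{0.2em}
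\noindent
\textbf{Strictness.}
By symmetry, the two fastest tasks share a group with probability $c/(n-1) > 0$. Replication then cancels the second fastest task, which is among the $k$ fastest, so $X_{n:k} < Y_k$. Hence $\E[T_n] < \E[T_c]$ if $\E[T_n]$ is finite, and $\E[C_n] < \E[C_c]$ if $\E[C_n]$ is finite and $w$ is strictly increasing, as it is for Pareto.

\vspace{0.2em}
\noindent
\textbf{Finiteness.}
Since $T_n \leq C_n \leq nT_n$, these two means are finite or infinite together. We have $T_n > x$ exactly when some $n-k+1 = kc+1$ of the $X_i$ exceed $x$, so
\[ 1 \leq \frac{\Pr\{T_n > x\}}{\Pr\{X > x\}^{kc+1}} \leq \binom{n}{kc+1}. \]
Thus $\E[T_n]$ is always finite for $\mathrm{SExp}(s, \mu)$, and it is finite for $\mathrm{Pareto}(s, \alpha)$ exactly when $(kc+1)\alpha > 1$. For the remaining $\alpha$, the inequalities above make $\E[T_c]$ and $\E[C_c]$ infinite as well.
\end{proof}

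\subsection{Proof of Theorem~\ref{thm:forms}}
Here we obtain the closed forms by taking differences in Lemma~\ref{lm:cost}. All means below are finite because $\E[X] < \infty$.
\begin{proof}
\textbf{Coding.}
Put $t_0 = s$ and $t_j = \E[X_{n:j}]$. Waiting for $j$ completions rather than $j-1$ keeps $n-j+1$ tasks running from $X_{n:j-1}$ to $X_{n:j}$. Subtracting the two instances of \eqref{eq:cost} gives
\[ (n-j+1)(t_j - t_{j-1}) = \E[w(X_{n:j})] \]
for $j \geq 2$. For $j = 1$, this equation is \eqref{eq:cost} itself. The right side is $1/\mu$ for shifted-exponential times and $t_j/\alpha$ for Pareto times. Solving for $t_j$ and iterating up to $j = k$ gives the two expressions for $\E[T_n] = t_k$.

The shifted-exponential cost is immediate from \eqref{eq:cost}. For Pareto, the lifetimes of the completed tasks add up to $C_n - (n-k)T_n$, so \eqref{eq:cost} reads
\[ \E[C_n] = ns + \bigl(\E[C_n] - (n-k)\E[T_n]\bigr)/\alpha. \]
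Solving for $\E[C_n]$ gives the stated expression.

\vspace{0.2em}
\noindent
\textbf{Replication.}
The $k$ group minima are i.i.d.\ with tail $\Pr\{X > x\}^{c+1}$, that is, $\mathrm{SExp}(s, (c+1)\mu)$ or $\mathrm{Pareto}(s, (c+1)\alpha)$. Their maximum is $T_c$ and their sum is $C_c/(c+1)$, so the case $n = k$ above applies to them.
\end{proof}

\end{document}
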